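# Equilibrium-Variance Sample Complexity for Markov Games via Risk-Asymmetric Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which variance determines the cost of learning a two-player zero-sum Markov game. With a simulator, the best known bound for an $\varepsilon$-Nash equilibrium is $\widetilde O(H^4S(A+B)/\varepsilon^2)$ queries, for horizon $H$, $S$ states, and action counts $A$ and $B$. The self-play method of Zhou et al. (2026) attains it by paying for the variance of whatever play the learners happen to produce. We show that one need pay only for the *equilibrium variance* $\sigma_\star^2\le H^2$, the return variance that the least noisy optimal policies concede to near-best responses. Without knowing $\sigma_\star$, our algorithm uses
$$\widetilde O\big(H^2S(A+B)(\sigma_\star^2/\varepsilon^2+H/\varepsilon)\big)$$
queries, and we prove a matching lower bound at every variance level. The same number of episodes suffices online. For matrix games, we give a finer bound on the certifiable value that is tight game by game, up to adding redundant actions. The main idea is to play a risk-seeking bandit learner against a risk-averse one, so that the realized variance cancels between them. We also show that the analogous guarantee is impossible in general-sum games.

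## 1 Introduction

Markov games (Shapley, 1953) model sequential decisions by agents with competing goals. In the two-player zero-sum case, the learning task is to find an approximate Nash equilibrium from samples, at a cost that grows with $A+B$ rather than $AB$.

The worst case is well understood when a simulator is available: $\widetilde\Theta(H^4S(A+B)/\varepsilon^2)$ queries are necessary and sufficient (Li et al., 2022). Zhou et al. (2026) reached this rate with bandit learners, extended it to many players, and improved the online bound. Their main tool is a $K$-armed bandit algorithm with regret $\widetilde O(\sqrt{KQ_n}+K^{3/4}n^{1/4})$ over $n$ rounds. Here $Q_n$ is the sum of squared deviations of the losses that the learner actually receives.

The quantity $Q_n$ describes a run of the algorithm. A game may have optimal policies with nearly deterministic returns, while self-play spends its time among noisy actions. This raises a question: *can the learners arrange to pay only for the variance of the least noisy optimal policies?*

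In zero-sum games they can. Both players observe the same payoffs, so they have the same realized variance. We let one learner's regret bound contain this variance with a positive sign and the other's contain it with a negative sign. In the sum, only the variance of a comparator remains, and the analysis is free to choose that comparator.

**Contributions.**

- **Two Second-Order Bandit Guarantees:** One algorithm provides both the risk-seeking and the risk-averse bound with high probability. It also yields regret $\widetilde O(\sqrt{KQ_n}+K)$, which removes the $n^{1/4}$ term above.
- **Optimal Variance Dependence in the Simulator Setting:** We prove the rate in the abstract and a matching lower bound. For matrix games, we identify the best upper bound on the value that $N$ samples can certify.
- **The Same Variance Dependence in the Online Setting:** A stage-based algorithm attains the same bound in episodes and outputs Markov policies.
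- **A Separation from General-Sum Games:** There, each player's equilibrium gap is controlled by its return variance under the output policy. The existence of a noiseless equilibrium does not improve the $\varepsilon^{-2}$ rate.

### 1.1 Related Works

Table 1: Bounds for zero-sum Markov games, without logarithmic factors. Simulator bounds count queries and online bounds count episodes.

| Result | Complexity | Protocol |
|---|---|---|
| Li et al. (2022); Zhou et al. (2026) | $H^4S(A+B)/\varepsilon^2$ | Simulator |
| **Theorem 4.2** | $H^2S(A+B)(\sigma_\star^2/\varepsilon^2+H/\varepsilon)$ | Simulator |
| **Lower bound (Theorem 4.3)** | $H^2S(A+B)(\sigma_\star^2/\varepsilon^2+H/\varepsilon)$ | Simulator |
| Liu et al. (2021) | $H^3SAB/\varepsilon^2$ | Online |
| Jin et al. (2024) | $H^5S(A+B)/\varepsilon^2$ | Online |
| Zhou et al. (2026) | $H^4S(A+B)/\varepsilon^2$ | Online |
| **Theorem 5.1** | $H^2S(A+B)(\sigma_\star^2/\varepsilon^2+H/\varepsilon)$ | Online |

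Variance-dependent guarantees are well developed for a single agent (Zanette and Brunskill, 2019; Zhou et al., 2023; Zamir et al., 2026). For zero-sum matrix games, the instance-dependent bounds of Maiti et al. (2023a) and Ito et al. (2025) use gaps and the shape of the equilibrium strategies. Our bounds assume neither gaps nor uniqueness.

With exact matrix entries, $\widetilde O((A+B)/\varepsilon^2)$ queries always suffice (Grigoriadis and Khachiyan, 1995). Nearly linearly many suffice when all equilibria lie on a few rows and columns (Maiti et al., 2023b). Our small-value special case is analogous to relative-error guarantees for packing and covering (Koufogiannakis and Young, 2014).

Regret bounds in terms of the learner's or the comparator's second moments go back to Cesa-Bianchi et al. (2007). Wei and Luo (2018) obtained comparator bounds for bandits through a quadratic correction. Cancelling terms between two players' regret bounds is familiar from optimistic learning with gradient feedback (Rakhlin and Sridharan, 2013). To our knowledge, it has not been applied to realized variance.

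## 2 Preliminaries

**Notation.** We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$ and $[x]_+=\max\{x,0\}$. The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters, the sample budget, and $1/\delta$, where $\delta$ is the failure probability.

**Markov Games.** At step $h\in[H]$ and state $s\in\mathcal S$, the max-player chooses $a\in\mathcal A$ and the min-player chooses $b\in\mathcal B$. A reward and next state $(r,s')\in[0,1]\times\mathcal S$ are drawn from $\mathbb P_h(\cdot\mid s,a,b)$. We write $\mathbb E_{h,s,x,y}$ for the expectation over this step when $a\sim x$ and $b\sim y$. Play starts at $s_1$, and the return is $R=\sum_h r_h$. A *matrix game* is the case $H=S=1$.

**Policies and Equilibrium.** Policies are Markov. Let
$$V^{\mu,\nu}=\mathbb E^{\mu,\nu}R,\qquad V^{\dagger,\nu}=\max_\mu V^{\mu,\nu},\qquad V^{\mu,\dagger}=\min_\nu V^{\mu,\nu},$$
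and let $V^\star$ be the value. A policy is *optimal* if it guarantees $V^\star$. A pair is an $\varepsilon$-Nash equilibrium if $\mathrm{Gap}(\mu,\nu):=V^{\dagger,\nu}-V^{\mu,\dagger}\le\varepsilon$. The *mirror game* exchanges the players and replaces $r$ by $1-r$.

**Definition 2.1 (Equilibrium variance).** Let
$$\sigma_+^2=\min_{\nu\text{ optimal}}\ \max_\mu\big\{\mathrm{Var}^{\mu,\nu}(R)-H(V^\star-V^{\mu,\nu})\big\}.$$
Let $\sigma_-^2$ be the same quantity in the mirror game, and set $\sigma_\star^2=\sigma_+^2+\sigma_-^2$.

The subtracted term discounts responses according to how far they are from best responses.

**Risk Premium.** Our sharpest statements use exponential utility (Howard and Matheson, 1972). For $\eta>0$, set $V^\eta_{H+1}=0$ and
$$V_h^\eta(s)=\max_{x\in\Delta(\mathcal A)}\min_{y\in\Delta(\mathcal B)}\frac1\eta\ln\mathbb E_{h,s,x,y}\,e^{\eta(r+V^\eta_{h+1}(s'))}.\tag{1}$$
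The expectation is bilinear in $(x,y)$, so a saddle point exists. By Jensen's inequality and induction, $V_h^\eta$ is nondecreasing in $\eta$ and lies between the ordinary value function and $H-h+1$. Define $\Pi_+(\eta)=V_1^\eta(s_1)-V^\star$, define $\Pi_-$ likewise in the mirror game, and let $\Pi=\Pi_++\Pi_-$.

**Lemma 2.2.**

(a) $\Pi(\eta)\le\eta\sigma_\star^2$ for $0<\eta\le1/H$.

(b) $\sigma_\star^2\le2H\min\{V^\star,H-V^\star\}\le H^2$.

(c) If rewards and transitions are deterministic and both players have deterministic optimal policies, then $\sigma_\star=0$.

(d) $\limsup_{\eta\downarrow0}\Pi_+(\eta)/\eta\le\min_{\nu\text{ optimal}}\max_{\mu\text{ optimal}}\mathrm{Var}^{\mu,\nu}(R)$.

The proof is in Appendix B. Part (d) is in the spirit of the formula of Mills (1956) for the derivative of a game's value.

**Online and Simulator Setting.** A simulator query specifies $(h,s,a,b)$ and returns an independent draw of $(r,s')$. Online, the players can only play whole episodes from $s_1$.

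## 3 Adversarial Bandits with a Prescribed Attitude to Risk

In round $t\le n$, a learner draws an arm $a_t\sim p_t$ from $[K]$ and observes a signal $z_t\in[-1/48,1/48]$. The law of $z_t$ may depend arbitrarily on $a_t$ and the past. Let $\mathbb E_t$ denote expectation given the past, and let $\mathbb E_t^a$ condition also on $a_t=a$.

**Algorithm 1: Risk-Sensitive Bandit Learner**

Input: $K$, $n$, a parameter $L\ge1$, and a mode, SEEK or AVOID. Let $p_1$ be uniform, $M_0\equiv0$, and $\Omega=\{p\in\Delta([K]):\min_ap(a)\ge1/(Kn)\}$. For $t=1,\dots,n$:

1. Draw $a_t\sim p_t$ and observe $z_t$.
2. Set $g_t=z_t+2z_t^2$ in mode SEEK, or $g_t=-z_t-10z_t^2$ in mode AVOID.
3. Set $\hat g_t(a)=g_t\mathbb I\{a_t=a\}/p_t(a)$ and $M_t(a)=\max\{M_{t-1}(a),1/p_t(a)\}$.
4. Set $u_t=\hat g_t/(8L)+(M_t-M_{t-1})/4$.
5. Set $p_{t+1}=\arg\max_{p\in\Omega}\{\langle p,u_t\rangle-D(p,p_t)\}$, where $D$ is the Bregman divergence of $-\sum_a\ln p(a)$.

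**Algorithm Design.** SEEK maximizes the signal and favors variance. AVOID minimizes the signal and penalizes variance. The quadratic corrections follow Zhou et al. (2026) and Wei and Luo (2018), respectively. The increments of $M_t$ form a bonus of the kind used by Foster et al. (2020). It serves the same purpose as the increasing learning rates of Lee et al. (2020).

**Theorem 3.1.** Let $L\ge\ln(eKn/\delta)$ and $\iota=12L^2$. With probability at least $1-\delta$, for all $a\in[K]$ and $\tau\le n$,
$$\text{SEEK:}\quad\sum_{t\le\tau}\mathbb E_t^a[z_t]\le\sum_{t\le\tau}(z_t+4z_t^2)+K\iota,\tag{2}$$
$$\text{AVOID:}\quad\sum_{t\le\tau}(z_t+8z_t^2)\le\sum_{t\le\tau}\mathbb E_t^a[z_t+12z_t^2]+K\iota.\tag{3}$$

When two learners see the same signal, (2) and (3) chain together and the realized terms disappear.

**Corollary 3.2.** For rewards $X_t\in[0,1]$, let $Q_n=\sum_t(X_t-\frac1n\sum_jX_j)^2$. If $L\ge\ln(eKn^2/\delta)$, then SEEK with restarts ensures, with probability at least $1-\delta$,
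$$\max_a\sum_{t\le n}\mathbb E_t^a[X_t]-\sum_{t\le n}X_t\le34\sqrt{K\iota Q_n}+600K\iota.$$

If an adaptive adversary fixes a reward vector before each round, the left side is the usual regret. Both results are proved in Appendix E.

From now on, $L$ is chosen so that the guarantees of all learners in a run hold together with probability $1-\delta$. There are polynomially many learners, so $\iota=\widetilde O(1)$.

## 4 Learning Zero-Sum Markov Games in the Simulator Setting

### 4.1 Algorithm Description

We first treat a matrix game with random payoff $X\in[0,1]$. The min-player tries to establish that it can hold the mean payoff to a threshold $\theta$. It chooses a *stake* $\lambda$ along with its action, as in confidence bounds obtained by betting (Waudby-Smith and Ramdas, 2024). Learning the stake removes the need to know any variance.

For $n\ge2$, let $\ell=\lceil\log_2n\rceil$ and $\Lambda=\{2^{-k}/48:0\le k\le\ell\}$.

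**Algorithm 2: CERTIFY**

Start with the interval $[0,1]$ and uniform $\hat y$. Repeat $\ell$ times:

1. Let $\theta$ be the interval's midpoint. Start SEEK on $\mathcal A$ and AVOID on $\mathcal B\times\Lambda$, with distributions $p_t$ and $q_t$.
2. For $t\le n$, independently draw $a_t\sim p_t$ and $(b_t,\lambda_t)\sim q_t$. Sample the payoff $X_t$ and give both learners $z_t=\lambda_t(X_t-\theta)$.
3. If $\sum_t(z_t+4z_t^2)\le-A\iota$, *accept*: keep the lower half of the interval and set $\hat y(b)\propto\sum_{t,\lambda}\lambda q_t(b,\lambda)$. Otherwise keep the upper half.

Return $\hat y$ and the interval's right endpoint $\hat u$.

**Algorithm 3: Certified Value Iteration**

1. Set $\overline V_{H+1}=0$.
2. For $h=H,\dots,1$ and each $s$, run CERTIFY at $(h,s)$ with $X=(r+\overline V_{h+1}(s'))/H$. Set $\hat\nu_h(s)=\hat y$ and $\overline V_h(s)=\min\{H\hat u,H-h+1\}$.
3. Repeat in the mirror game to obtain $\hat\mu$ and $\overline V'$.
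4. Return $(\hat\mu,\hat\nu)$ and the certificate $\hat\varepsilon=\overline V_1(s_1)+\overline V'_1(s_1)-H$.

### 4.2 Main Results

For a random variable $X\in[0,1]$ and $\rho>0$, let
$$\mathsf u_\rho(X)=\mathbb EX+\sqrt{\rho\,\mathrm{Var}X}+\rho.$$
In a matrix game, let $X_{x,b}$ be the payoff of the mixed row $x$ against column $b$, and define
$$U(\rho)=\max_{x\in\Delta(\mathcal A)}\min_{b\in\mathcal B}\mathsf u_\rho(X_{x,b}).$$

**Theorem 4.1 (Matrix games).** Fix any $A\times B$ matrix game.

(a) CERTIFY uses $n\ell$ samples. With probability at least $1-\delta$,
$$\max_a\mathbb E_{a,\hat y}X\le\hat u\le U(\rho_n),\qquad\rho_n:=384(A+B|\Lambda|)\iota/n.$$

(b) Let $N\ge A+B$. One can append $A+B$ rows, each a copy of one mixed strategy, with the following effect. Suppose an algorithm uses at most $N$ samples and, on every game of the enlarged size, outputs an upper bound $\hat u$ on the value with probability at least $0.9$. Then on the enlarged game, with probability at least $0.8$,
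$$\hat u\ge\min\Big\{U\Big(\frac{A+B}{650N}\Big),\frac34\Big\}.$$

The appended rows change neither the value nor $U$, and they only double $A+B$. So for every game, up to this redundancy and below the cap $3/4$, the best bound that $N$ samples can certify is $U(\widetilde\Theta((A+B)/N))$.

**Theorem 4.2 (Markov games).** Algorithm 3 uses $N=2HSn\ell$ queries. With probability at least $1-\delta$,
$$\mathrm{Gap}(\hat\mu,\hat\nu)\le\hat\varepsilon\le\inf_{0<\eta\le1/H}\Big\{\Pi(\eta)+\widetilde O\Big(\frac{H^2S(A+B)}{\eta N}\Big)\Big\}.\tag{4}$$
For any $\varepsilon\in(0,H]$, doubling $n$ until $\hat\varepsilon\le\varepsilon$ gives an $\varepsilon$-Nash equilibrium with total query count
$$\widetilde O\Big(H^2S(A+B)\Big(\frac{\sigma_\star^2}{\varepsilon^2}+\frac H\varepsilon\Big)\Big).\tag{5}$$

By Lemma 2.2(b), this recovers the worst-case rate and improves it whenever the value is near $0$ or $H$. By Lemma 2.2(d), only the variance at exact equilibria matters in the leading term of (4) as $N\to\infty$.

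**Theorem 4.3 (Lower bound).** Let $H\ge3$, $S\ge2$, $\max\{A,B\}\ge2$, $\sigma\in[0,H]$ and $0<\varepsilon\le H/512$. An algorithm that finds an $\varepsilon$-Nash equilibrium with probability $0.9$ in every game with $\sigma_\star\le\sigma$ needs a budget of
$$\Omega\big(H^2S(A+B)(\sigma^2/\varepsilon^2+H/\varepsilon)\big)$$
queries.

**Corollary 4.4 (Saddle points).** Let $\varepsilon\le1/8$ and $A,B\ge2$. Consider matrices in $[0,1]^{A\times B}$ that have a pure saddle point, not necessarily strict or unique. Finding an $\varepsilon$-Nash equilibrium with probability $0.9$ takes $\widetilde\Theta(\min\{AB,(A+B)/\varepsilon\})$ exact entry queries.

### 4.3 General-Sum Games

Now let player $i$ have $A_i$ actions and return $R_i$. For a correlated Markov policy $\pi$, let $\mathrm{Gap}_i(\pi)$ be the most that player $i$ gains by switching to an independent policy. The policy is an $\varepsilon$-coarse correlated equilibrium (CCE) if every gap is at most $\varepsilon$.

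**Theorem 4.5.**

(a) With $N\ge2HS$ queries, one can find $\hat\pi$ such that, with probability at least $1-\delta$, every player satisfies
$$\mathrm{Gap}_i(\hat\pi)\le\widetilde O\Big(\sqrt{H^2SA_i\,\mathrm{Var}^{\hat\pi}(R_i)/N}+H^3SA_i/N\Big).$$

(b) Let $\varepsilon\le1/32$ and $A\ge\varepsilon^{-2}$. Finding an $\varepsilon$-CCE of a one-step $A\times A$ game with probability $0.9$ needs $\Omega(A/\varepsilon^2)$ samples. This holds even if some pure Nash equilibrium is promised to pay both players $1$ surely.

Part (a) extends the simulator bound of Zhou et al. (2026) from $\varepsilon\le\sqrt H$ to all $\varepsilon\le H$. Part (b) shows that $\mathrm{Var}^{\hat\pi}$ cannot be replaced by the variance of the least noisy equilibrium. All proofs for this section are in Appendix C.

## 5 Learning Zero-Sum Markov Games in the Online Setting

### 5.1 Algorithm Description

Online, we cannot finish one step before starting the previous one. We therefore maintain two tables. The table $\overline V$ bounds from above what the output policy concedes. The table $\underline V$ bounds the risk-sensitive value $V^\eta$ from below. Each learner measures its signal against its own table, and the variance cancellation forces the tables together.

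We use stages as in Zhang et al. (2020) and Zhou et al. (2026), and monotone updates as in Jin et al. (2024). The $j$-th stage of a pair $(h,s)$ lasts $n_j=1+\lfloor N_{j-1}/(8H)\rfloor$ visits, where $N_j=n_1+\dots+n_j$ and $N_0=0$.

**Algorithm 4: Risk-Asymmetric V-Learning**

Input: $\eta\in(0,1/H]$ and $T$. Set $\lambda=\eta/48$, $\overline V_h=H-h+1$, $\underline V_h=0$, and let $\hat\nu$ be uniform. Each stage starts fresh learners: SEEK on $\mathcal A$ and AVOID on $\mathcal B$. During $T$ episodes, at each visit to $(h,s)$:

1. Play the two learners' actions and observe $(r,s')$.
2. Give SEEK the signal $\overline z=\lambda(r+\overline V_{h+1}(s')-\overline V_h(s))$. Give AVOID the signal $\underline z=\lambda(r+\underline V_{h+1}(s')-\underline V_h(s))$.
3. If a stage of length $n$ has just ended, compute from its signals
$$\overline d=-\frac{\sum(\overline z+4\overline z^2)+A\iota}{\lambda n},\qquad\underline d=\frac{\sum(\underline z+8\underline z^2)-B\iota}{2\lambda n}.$$
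Then update, in this order,
$$\overline V_h(s)\leftarrow\max\{\overline V_h(s)-[\overline d]_+,\underline V_h(s)\},\qquad\underline V_h(s)\leftarrow\min\{\underline V_h(s)+[\underline d]_+,\overline V_h(s)\}.$$
If $\overline d>0$, replace $\hat\nu_h(s)$ by the average of AVOID's distributions in this stage.

Return $\hat\nu$ and $\overline V_1(s_1)$.

Both players can compute both tables from states and rewards, so neither needs to observe the other's actions.

### 5.2 Main Results

Run Algorithm 4 for each $\eta\in\{2^{-k}/H:0\le k\le\lceil\log_2T\rceil\}$ and keep the output with the smallest $\overline V_1(s_1)$. Do the same in the mirror game, and form $\hat\varepsilon$ as in Algorithm 3.

**Theorem 5.1.** This procedure uses $\widetilde O(T)$ episodes. With probability at least $1-\delta$, it satisfies (4) with $N$ replaced by $T$. Consequently, (5) also bounds the number of episodes needed to find an $\varepsilon$-Nash equilibrium, without knowledge of $\sigma_\star$.

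The proof is in Appendix D. An episode can be simulated with $H$ queries, so by Theorem 4.3 this bound is within a factor $\widetilde O(H)$ of optimal at every variance level.

## 6 Conclusion

The realized variance is shared by the two players of a zero-sum game, and opposite attitudes to risk cancel it. The remaining cost depends on the game through $\sigma_\star$, and this dependence is optimal with a simulator. We do not close the factor $H$ in the online setting. Our game-by-game lower bound covers only value certificates in matrix games. An analogue for Markov games would have to account for uneven sampling across states.

## A Comparison with Zhou et al. (2026)

In that work every player uses a bound like (2), so the players' variance terms add. Consider a $2\times2$ game in which three entries equal $1/2$ and the fourth is a fair coin. Here $\sigma_\star=0$. Uniform play is also an equilibrium, and it produces $Q_n=\Theta(n)$. On such a run, a realized-variance bound certifies a gap of order $n^{-1/2}$. Theorem 4.2 certifies $\widetilde O(1/n)$.

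Their $n^{1/4}$ term comes from the constant part of their correction, which is importance weighted and adds noise in every round. Our correction vanishes with the signal.

## B Auxiliary Lemmas

We use the elementary inequalities
$$1+x+\tfrac{x^2}3\le e^x\le1+x+x^2\quad(|x|\le1),\qquad-\ln(1-x)\le x+x^2\quad(x\le\tfrac12).\tag{6}$$

**Lemma B.1.** Let $X\in[0,1]$.

(a) If $\rho\ge1/n$ and $\mathsf u_\rho(X)\le\theta\le1$, there is $\lambda\in\Lambda$ such that $z=\lambda(X-\theta)$ satisfies $\mathbb E[z+12z^2]\le-\rho/192$.

(b) For $\rho>0$ and $0<\kappa\le1$,
$$\mathsf u_\rho(X)-2\rho/\kappa\le\kappa^{-1}\ln\mathbb Ee^{\kappa X}\le\mathbb EX+\kappa\,\mathrm{Var}X.$$

*Proof.* Write $\sigma^2=\mathrm{Var}X$.

(a) Let $d=\theta-\mathbb EX$, so that $\sqrt\rho\,\sigma+\rho\le d\le1$. The number $\lambda^*=\min\{1,d/\sigma^2\}/48$ is at least $2^{-\ell}/48$. Choose $\lambda\in\Lambda\cap(\lambda^*/2,\lambda^*]$. Then
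$$\mathbb E[z+12z^2]=-\lambda d+12\lambda^2(\sigma^2+d^2)\le-\frac{\lambda d}2\le-\frac{\min\{d,d^2/\sigma^2\}}{192}\le-\frac\rho{192}.$$

(b) Apply (6) to $\kappa(X-\mathbb EX)$. This gives the upper bound, and also
$$\kappa^{-1}\ln\mathbb Ee^{\kappa X}\ge\mathbb EX+\kappa^{-1}\ln(1+\kappa^2\sigma^2/3)\ge\mathbb EX+\kappa\sigma^2/4.$$
Finally, $\sqrt\rho\,\sigma+\rho\le\kappa\sigma^2/4+2\rho/\kappa$. ∎

**Lemma B.2.** Let $Y_t\in[-1,1]$ be adapted. With probability at least $1-e^{-L}$, for all $\tau$,
$$\sum_{t\le\tau}Y_t\le\sum_{t\le\tau}\mathbb E_t[Y_t+Y_t^2]+L.$$

*Proof.* By (6), $\exp\sum_{t\le\tau}(Y_t-\mathbb E_t[Y_t+Y_t^2])$ is a supermartingale. Apply Ville's maximal inequality. ∎

**Lemma B.3.** Among $A\ge2$ coins, a uniformly random coin $\vartheta$ has law $P'$ and the others have law $P$. Let $\mathsf h^2=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. A procedure makes at most $k$ tosses and outputs nonnegative weights $\hat\mu$ of total mass at most one. If $k\mathsf h^2\le A/1024$, then $\mathbb E\hat\mu(\vartheta)\le11/16$.

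*Proof.* Compare with a null run in which all coins have law $P$. Let $j=\lfloor16k/A\rfloor$. Total variation is at most Hellinger distance, and squared Hellinger distance is subadditive over products. So the first $j$ tosses of coin $\vartheta$ can be coupled to agree in the two runs, except with probability $\sqrt{j\mathsf h^2}\le1/8$.

The null run is independent of $\vartheta$, and it tosses at most $A/16$ coins more than $j$ times. The runs therefore differ with probability at most $1/8+1/16$. In the null run, $\mathbb E\hat\mu(\vartheta)\le1/2$. ∎

*Proof of Lemma 2.2.* Let $\mu_\eta$ play a maximizer in (1) at every $(h,s)$. For every $\nu$, backward induction and Lemma B.1(b), with $X=R/H$ and $\kappa=\eta H$, give
$$V^\star\le V_1^\eta(s_1)\le\eta^{-1}\ln\mathbb E^{\mu_\eta,\nu}e^{\eta R}\le V^{\mu_\eta,\nu}+\eta\,\mathrm{Var}^{\mu_\eta,\nu}(R).\tag{7}$$
We argue for the min-player. The mirror game is treated identically.

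(a) Take the $\nu$ attaining $\sigma_+^2$. The right side of (7) is at most $V^\star+\eta\sigma_+^2-(1-\eta H)(V^\star-V^{\mu_\eta,\nu})\le V^\star+\eta\sigma_+^2$.

(b) For optimal $\nu$, we have $\mathrm{Var}(R)\le HV^{\mu,\nu}\le HV^\star$. Also $\mathrm{Var}(R)\le H(H-V^{\mu,\nu})=H(H-V^\star)+H(V^\star-V^{\mu,\nu})$.

(c) Against a deterministic optimal $\nu$, every trajectory is generated by some deterministic policy, so $R\le V^\star$ surely. Hence $\mathrm{Var}(R)\le\mathbb E(V^\star-R)^2\le H(V^\star-V^{\mu,\nu})$.

(d) By (7), every limit point of $\mu_\eta$ as $\eta\downarrow0$ is optimal. For optimal $\nu$, (7) also gives $\Pi_+(\eta)/\eta\le\mathrm{Var}^{\mu_\eta,\nu}(R)$. The claim follows by compactness and continuity. ∎

## C Proofs for the Simulator Setting

### C.1 Proof of Theorem 4.1

**Part (a).** Work on the event that (2) and (3) hold in every test. Let $\rho=\rho_n/2$.

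If $\theta$ is accepted, then (2) gives, for every $a$,
$$\sum_{t,b,\lambda}q_t(b,\lambda)\,\lambda\,(\mathbb E_{a,b}X-\theta)=\sum_t\mathbb E_t^a[z_t]\le0.$$
Thus $\max_a\mathbb E_{a,\hat y}X\le\theta$. The stored strategy therefore always guarantees the interval's right endpoint.

Next suppose $\theta\ge U(\rho)$, and let $\bar x=\frac1n\sum_tp_t$. Some column $b$ has $\mathsf u_\rho(X_{\bar x,b})\le\theta$. Choose $\lambda$ by Lemma B.1(a), and let $z=\lambda(X_{\bar x,b}-\theta)$. Since (3) holds for all arms at once, we may apply it to $(b,\lambda)$:
$$\sum_t(z_t+4z_t^2)\le n\,\mathbb E[z+12z^2]+B|\Lambda|\iota\le-\frac{n\rho}{192}+B|\Lambda|\iota=-A\iota.$$
So $\theta$ is accepted. The left endpoint therefore never exceeds $U(\rho)$, and $\hat u\le U(\rho)+1/n\le U(2\rho)$.

**Part (b).** Let $k=A+B$ and $\rho=k/(650N)$. Append $k$ copies of a mixed row $x$ attaining $U(\rho)$, and let $u=\min\{U(\rho),3/4\}$. Some appended row $a$ is sampled at most $N/k$ times in expectation. We change only that row.

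Fix a column $b$. Let $P$ be the law of $X_{x,b}$, with mean $m$ and variance $\sigma^2$. Then $m+\sqrt\rho\,\sigma+\rho\ge u$. With $t=\min\{1/2,\sqrt\rho/\sigma\}$, define
$$dP_1=(1+t(X-m))\,dP,\qquad P'=(1-6\rho)P_1+6\rho\,\delta_1,$$
where $\delta_1$ is the point mass at $1$. The mean of $P_1$ is
$$m_1=m+t\sigma^2\ge m+\sqrt\rho\,\sigma-\rho/2\ge u-3\rho/2.$$
The mean of $P'$ is $m_1+6\rho(1-m_1)$. This is at least $u$, whether $m_1\ge3/4$ or $m_1<3/4$. By (6),
$$\mathrm{KL}(P\|P')\le-\ln(1-6\rho)-\mathbb E_P\ln(1+t(X-m))\le12\rho+t^2\sigma^2\le13\rho.$$

Make this replacement in every column of row $a$. The new game has value at least $u$, so there $\hat u\ge u$ with probability at least $0.9$. By the chain rule, the divergence between the two transcripts is at most $13\rho N/k=1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$. ∎

### C.2 Proof of Theorem 4.2

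Work on the event that Theorem 4.1(a) holds in every call. Its first inequality gives
$$\max_a\mathbb E_{h,s,a,\hat\nu_h(s)}[r+\overline V_{h+1}(s')]\le\overline V_h(s),\tag{8}$$
and clipping at $H-h+1$ preserves this. Backward induction gives $V^{\dagger,\hat\nu}\le\overline V_1(s_1)$.

For any $\eta\le1/H$, its second inequality and Lemma B.1(b) with $\kappa=\eta H$ give
$$\overline V_h(s)\le\max_x\min_b\frac1\eta\ln\mathbb E_{h,s,x,b}\,e^{\eta(r+\overline V_{h+1}(s'))}+\frac{2\rho_n}\eta.$$
The operator in (1) is monotone and commutes with adding constants. Hence $\overline V_1(s_1)\le V^\star+\Pi_+(\eta)+2H\rho_n/\eta$. Adding the mirror bound yields
$$\mathrm{Gap}(\hat\mu,\hat\nu)\le\hat\varepsilon\le\Pi(\eta)+4H\rho_n/\eta,$$
which is (4).

For (5), take $\eta=\min\{1/H,\varepsilon/(2\sigma_\star^2)\}$ and use Lemma 2.2(a). Give the $j$-th run of the doubling scheme failure probability $\delta/2^j$. ∎

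### C.3 Proof of Theorem 4.3

By mirroring, assume $A\ge B$. The min-player will have no influence. Set
$$d=\lfloor(H-1)/2\rfloor\ge H/4,\qquad q=\frac{\sigma^2}{8H^2d},\qquad\Delta=\frac{16\varepsilon}{d^2}.$$
Then $dq\le1/8$ and $d\Delta\le1/8$.

**Construction.** There are $S-1$ live states, including $s_1$, and one absorbing dead state. A *cell* is a pair $c=(h,s)$ with $2\le h\le d+1$ and $s$ live. Each cell has an independent, uniformly random good action $\vartheta_c$. At a cell, action $a$ leads to the dead state with probability $q+\Delta\mathbb I\{a\ne\vartheta_c\}$. Every other transition from a live state goes to a uniformly random live state. Live states pay $1$ during the last $d$ steps, and all other rewards are zero.

**Variance.** We have $R\in\{0,d\}$ and $V^\star=d(1-q)^d\ge d-d^2q$. Every policy $\mu$ satisfies
$$\mathrm{Var}^\mu(R)\le d(d-V^\mu)\le d^3q+H(V^\star-V^\mu).$$
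Hence $\sigma_\star^2\le2d^3q\le\sigma^2$.

**Loss.** Every policy survives with probability at least $3/4$, and the optimal value of a live state immediately after a cell is at least $7d/8$. Let $f$ be the average of $\hat\mu_c(\vartheta_c)$ over cells. Summing the one-step losses relative to the optimal value gives
$$V^\star-V^{\hat\mu}\ge\tfrac12\Delta d^2(1-f)=8\varepsilon(1-f).$$
Success forces $f\ge7/8$, so $\mathbb Ef\ge63/80>3/4$.

**Information.** With budget $N$, at most a $1/16$ fraction of the cells receive more than $k=16N/(d(S-1))$ queries. Fix a cell $c$. Simulate all other cells internally, and halt with zero output if the algorithm asks for more than $k$ queries at $c$. This is a procedure as in Lemma B.3, with
$$\mathsf h^2\le\frac{\Delta^2}{q+\Delta}+\frac{\Delta^2}{1-q}\le\frac{2\Delta^2}{q+\Delta}.$$
If $k\mathsf h^2\le A/1024$, then $\mathbb Ef\le1/16+11/16=3/4$, a contradiction. Therefore
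$$N=\Omega\Big(dSA\,\frac{q+\Delta}{\Delta^2}\Big)=\Omega\Big(H^2SA\Big(\frac{\sigma^2}{\varepsilon^2}+\frac H\varepsilon\Big)\Big).\qquad∎$$

### C.4 Proof of Corollary 4.4

For the upper bound, either read the whole matrix or apply Theorem 4.2 with Lemma 2.2(c).

For the lower bound, assume $B\ge A$ by mirroring, and let $k=\min\{A,\lfloor1/(8\varepsilon)\rfloor\}$. In the null matrix, each column has a single $1$, placed independently and uniformly among the first $k$ rows. All other entries are zero. The input is obtained by erasing the $1$ from a uniformly random column $b^*$.

The input has value $0$, and every entry of column $b^*$ is a saddle point. Uniform play on the first $k$ rows earns $(1-\hat y(b^*))/k$. So success forces $\hat y(b^*)\ge7/8$, and $\mathbb E\hat y(b^*)\ge63/80$.

The run on the input equals the null run unless the null run finds the $1$ in column $b^*$. At most $16N/k$ columns receive more than $k/16$ queries. In any fixed column, the first $\lfloor k/16\rfloor$ queries find the $1$ with probability at most $1/16$. Hence
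$$\mathbb E\hat y(b^*)\le\frac1B+\frac1{16}+\frac{16N}{kB},$$
which forces $N=\Omega(kB)$. ∎

### C.5 Proof of Theorem 4.5

**Part (a).** We use the value iteration of Zhou et al. (2026) with the learner of Corollary 3.2. Let $n=\lfloor N/(HS)\rfloor$ and $\overline V_{i,H+1}=0$. Going backward in $h$, the players play $n$ rounds at each $(h,s)$. Player $i$ receives $X_t=(r_i+\overline V_{i,h+1}(s'))/H$ and sets
$$\hat u=\frac1n\Big(\sum_tX_t+34\sqrt{A_i\iota Q_n}+600A_i\iota\Big),\qquad\overline V_{i,h}(s)=\min\{H\hat u,H-h+1\}.$$
The policy $\hat\pi_h(s)$ is the average of the $n$ product distributions played. By Corollary 3.2 and backward induction, $\overline V_{i,1}(s_1)$ bounds player $i$'s best-response value.

For $\theta\in\{0,1/n,\dots,1\}$ and $\lambda\in\Lambda$, put $z_t=\lambda(X_t-\theta)$. Let $X$ be the normalized payoff under $\hat\pi_h(s)$, and $z=\lambda(X-\theta)$. Then
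$$\lambda n(\hat u-\theta)\le\sum_t(z_t+4z_t^2)+86A_i\iota\le n\,\mathbb E[z+12z^2]+87A_i\iota.$$
The first step uses $\lambda^2Q_n\le\sum_tz_t^2$ and AM–GM. The second is Lemma B.2 with $Y_t=z_t+4z_t^2$, with $L$ large enough for a union bound over $(i,h,s,\theta,\lambda)$.

Let $\rho=192\cdot87A_i\iota/n$. By Lemma B.1(a), $\hat u\le\theta$ for every grid point $\theta\ge\mathsf u_\rho(X)$. Hence $\min\{\hat u,1\}\le\mathsf u_{2\rho}(X)$. As in Appendix C.2, Lemma B.1(b) now gives, for all $\eta\le1/H$,
$$\overline V_{i,1}(s_1)\le\frac1\eta\ln\mathbb E^{\hat\pi}e^{\eta R_i}+\frac{4H\rho}\eta\le\mathbb E^{\hat\pi}R_i+\eta\,\mathrm{Var}^{\hat\pi}(R_i)+\frac{4H\rho}\eta.$$
Optimizing over $\eta$ proves (a).

**Part (b).** Draw a row $\vartheta$ and an entry $c$ independently and uniformly. At $c$, both players receive $1$. Elsewhere, the column player receives $0$, and the row player receives a Bernoulli reward with mean $1/2+16\varepsilon\mathbb I\{a=\vartheta\}$. Considering the deviation to row $\vartheta$, every $\varepsilon$-CCE $\pi$ satisfies
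$$16\varepsilon\,(1-\pi(\text{row }\vartheta))\le\varepsilon+\pi(c).$$

We may assume $N\le A/(200\varepsilon^2)$. Couple the run with a null run in which the special entry is absent. That run is independent of $c$. So the probability that it queries $c$ or gives $c$ mass above $\varepsilon$ is at most $(N+1/\varepsilon)/A^2\le0.01$.

With probability at least $0.89$, the null run therefore puts mass at least $7/8$ on row $\vartheta$. Since $0.89\cdot7/8>11/16$, Lemma B.3 with $\mathsf h^2\le4(16\varepsilon)^2$ gives $N=\Omega(A/\varepsilon^2)$. ∎

## D Proofs for the Online Setting

Fix one run of Algorithm 4. The updates keep $0\le\underline V_h\le\overline V_h\le H-h+1$, with $\overline V$ nonincreasing and $\underline V$ nondecreasing in time. All signals thus have magnitude at most $\lambda H\le1/48$.

At most $2HST$ learners are started, each with horizon at most $T$. Apply Theorem 3.1 to each along the successive visits to its pair $(h,s)$, padding with zero signals if training ends first. The tables used in a visit are determined before its actions are drawn. We work on the event that all these guarantees hold.

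**Lemma D.1.** At termination, $V^{\dagger,\hat\nu}\le\overline V_1(s_1)$.

*Proof.* It suffices to prove (8) for the final tables. If $(h,s)$ never had $\overline d>0$, then $\overline V_h(s)=H-h+1$ and (8) is immediate.

Otherwise, consider its last stage with $\overline d>0$. Let $v$ be the value of $\overline V_h(s)$ during that stage. Let $q_t$ and $\overline V^t_{h+1}$ be AVOID's distribution and the continuation table at its $t$-th visit. By (2), for every $a$,
$$\frac1n\sum_t\mathbb E_{h,s,a,q_t}[r+\overline V^t_{h+1}(s')]\le v-\overline d.$$
Replacing each continuation table by the final one can only decrease the left side. The right side is at most the final $\overline V_h(s)$. ∎

**Lemma D.2.** At all times, $\underline V_h\le V_h^\eta$ for every $h$.

*Proof.* We induct over updates. Consider a stage at $(h,s)$, and write $m=\underline V_h(s)$ and $v=V_h^\eta(s)$. Then $0\le\eta(v-m)\le1$. Let $y$ be the min-player's saddle strategy in (1). By (6), $z+12z^2\le(e^{48z}-1)/48$ for $|z|\le1/48$. The induction hypothesis therefore gives, at each visit,
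$$\sum_by(b)\,\mathbb E_t^b[\underline z+12\underline z^2]\le\frac{\mathbb E_{h,s,p_t,y}\,e^{\eta(r+V^\eta_{h+1}(s')-m)}-1}{48}\le\frac{e^{\eta(v-m)}-1}{48}\le2\lambda(v-m).$$
Averaging (3) over $b\sim y$ yields $\underline d\le v-m$. So the update preserves the claim. ∎

**Lemma D.3.** At termination,
$$\overline V_1(s_1)-\underline V_1(s_1)=O\Big(\frac{H^2S(A+B)\iota\ln(eT)}{\eta T}\Big).$$

*Proof.* Call $\overline V_h(s)-\underline V_h(s)$ the *width* at $(h,s)$. We use the potential $F(w)=w+16\lambda w^2$. Quadratic potentials play a similar role in Lee and Oh (2025) and Zhou et al. (2026). On $[0,H]$, we have $w\le F(w)\le2w$ and $1\le F'(w)\le2$.

*One stage.* Consider a completed stage of length $n$, with width $w$ before its update and $w^+$ after. At its $t$-th visit, let $w_t'$ be the width at the next state, and let $e_t=w-w_t'$. Then $\underline z_t-\overline z_t=\lambda e_t$, so $4\overline z_t^2\le8\underline z_t^2+8\lambda^2e_t^2$. The realized second moments now cancel:
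$$\lambda\sum_t(e_t-8\lambda e_t^2)\le\sum_t(\underline z_t+8\underline z_t^2)-\sum_t(\overline z_t+4\overline z_t^2)=\lambda n(2\underline d+\overline d)+(A+B)\iota.$$
Also,
$$F(w)-F(w_t')=F'(w)e_t-16\lambda e_t^2\le F'(w)(e_t-8\lambda e_t^2).$$
If $w^+>0$, neither update was clipped, so $w-w^+=[\overline d]_++[\underline d]_+$. Since $w$ is constant during the stage, we obtain
$$\sum_t\big(F(w)-F(w_t')\big)\le4n(w-w^+)+2(A+B)\iota/\lambda.\tag{9}$$
The left side is always at most $2nw$. So (9) also holds with $w^+=0$, for any stage, complete or not.

*One pair $(h,s)$.* Suppose the pair is visited in $J$ stages, with widths $w_1\ge\dots\ge w_J$, and set $w_{J+1}=0$. Since $N_j\ge(1+1/(8H))^{j-1}$, we have $J\le\bar J:=2+16H\ln T$. Summation by parts gives
$$\sum_{j\le J}n_j(w_j-w_{j+1})\le w_1+\frac1{8H}\sum_{j\le J}N_{j-1}(w_j-w_{j+1})\le H+\frac1{8H}\sum_{j<J}n_jw_j.$$
Stages $j<J$ are complete, so the last sum is at most the sum of $F(\text{width})$ over all visits to the pair.

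*All states.* Let $\Sigma_h$ be the sum, over episodes, of $F$ applied to the width on arrival at step $h$. Then $\Sigma_{H+1}=0$, and summing (9) gives
$$\Sigma_h-\Sigma_{h+1}\le\frac{\Sigma_h}{2H}+E,\qquad E:=S\big(4H+2\bar J(A+B)\iota/\lambda\big).$$
Since $(1-1/(2H))^{-H}\le2$, we get $\Sigma_1\le2HE$. The width at $(1,s_1)$ is nonincreasing, so its final value is at most $\Sigma_1/T$. ∎

*Proof of Theorem 5.1.* For each grid value $\eta$, the three lemmas give
$$V^{\dagger,\hat\nu}\le\overline V_1(s_1)\le V^\star+\Pi_+(\eta)+\widetilde O\Big(\frac{H^2S(A+B)}{\eta T}\Big).$$
Every $\eta\in[1/(HT),1/H]$ has a grid point in $(\eta/2,\eta]$, and $\Pi_+$ is nondecreasing. So the selected output satisfies this bound for all such $\eta$. For smaller $\eta$ the bound is trivial. Adding the mirror bound proves (4), and (5) follows as in Appendix C.2. ∎

## E Proofs for Adversarial Bandits

### E.1 Proof of Theorem 3.1

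In both modes, $g_t^2\le2z_t^2$ and $|g_t|\le1/2$. Let $G_\tau(a)=\sum_{t\le\tau}\mathbb E_t^a[g_t-g_t^2]$. We prove
$$G_\tau(a)\le\sum_{t\le\tau}(g_t+g_t^2)+12KL^2.\tag{10}$$
Substituting the two definitions of $g_t$ then gives (2) and (3).

**Concentration.** Fix $a$ and $\varrho\in\{K2^j:0\le j\le\lceil\log_2n\rceil\}$. There are at most $Kn$ such pairs. The indicator $I_t=\mathbb I\{M_t(a)\le\varrho\}$ is predictable. The variable $Y_t=-I_t\hat g_t(a)/\varrho$ satisfies
$$|Y_t|\le1,\qquad\mathbb E_tY_t=-I_t\mathbb E_t^a[g_t]/\varrho,\qquad\mathbb E_tY_t^2\le I_t\mathbb E_t^a[g_t^2]/\varrho.$$
Apply Lemma B.2 with a union bound. For each $(a,\tau)$, choose $\varrho\in[M_\tau(a),2M_\tau(a))$, so that $I_t=1$ for all $t\le\tau$. With probability at least $1-\delta$, for all $a$ and $\tau$,
$$G_\tau(a)\le\sum_{t\le\tau}\hat g_t(a)+2LM_\tau(a)=8L\sum_{t\le\tau}u_t(a).\tag{11}$$

**Mirror descent.** For $w\in\Omega$, the optimality of $p_{t+1}$ and the three-point identity give
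$$\langle w,u_t\rangle\le D(w,p_t)-D(w,p_{t+1})+\langle p_{t+1},u_t\rangle-D(p_{t+1},p_t).$$
Put $\beta_t(a)=1-M_{t-1}(a)/M_t(a)\in[0,1]$ and
$$v_t(a)=p_t(a)u_t(a)=\frac{g_t\mathbb I\{a_t=a\}}{8L}+\frac{\beta_t(a)}4\le\frac12.$$
With $y=p_{t+1}(a)/p_t(a)$ and $v=v_t(a)$, coordinate $a$ contributes $yv-(y-1-\ln y)$ to the last two terms above. Its maximum over $y>0$ is $-\ln(1-v)$, which is at most $v+v^2$ by (6). Moreover,
$$\sum_a\big(v_t(a)+v_t(a)^2\big)\le\frac{g_t+g_t^2}{8L}+\frac38\sum_a\beta_t(a).$$
We have $\sum_t\beta_t(a)\le1+\ln(M_n(a)/M_1(a))\le\ln(en)$ and $D(w,p_1)\le K\ln n$. Summing over $t\le\tau$ and using (11),
$$\langle w,G_\tau\rangle\le\sum_{t\le\tau}(g_t+g_t^2)+11KL^2.$$
Let $w$ put mass $1-1/n$ on $a$ and spread the rest uniformly. Since $g-g^2$ ranges over an interval of length one, $G_\tau(a)\le\langle w,G_\tau\rangle+1$. This proves (10). ∎

### E.2 Proof of Corollary 3.2

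Let $\bar X_t$ be the running mean, with $\bar X_0=0$. Phase $j=0,1,\dots$ runs a fresh SEEK learner with horizon $n$ on
$$z_t=\lambda_j(X_t-\bar X_{t-1}),\qquad\lambda_j=2^{-j}/48.$$
The phase ends once its sum of $z_t^2$ reaches $K\iota$. There are at most $n$ phases, so (2) holds in all of them with probability at least $1-\delta$.

The predictable term $\bar X_{t-1}$ cancels from the linear terms of (2). The regret in phase $j$ is therefore at most $6K\iota/\lambda_j$. If $J$ is the last phase, the total regret is at most $12K\iota/\lambda_J$.

For $J=0$, this equals $576K\iota$. For $J\ge1$, let $W=\sum_t(X_t-\bar X_{t-1})^2$. Phase $J-1$ ended, so $\lambda_{J-1}^2W\ge K\iota$, and the total regret is at most $24\sqrt{K\iota W}$. Finally, the identity
$$Q_n=\sum_{t\ge2}\frac{t-1}t(X_t-\bar X_{t-1})^2$$
gives $W\le2Q_n+1$, which yields the stated bound. ∎
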